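# Ranking by Discovery: A Short Proof of the Global PSRO Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-Space Response Oracles (PSRO) solve a zero-sum game by growing a population of best responses. Zhang et al. (2026) showed that every solver based on restricted-game payoffs has a game on which it either fails or adds every pure strategy. On such a game, with any prescribed odd equilibrium support size, both a tailored solver and their exploration–selection framework can be fast. Their proof builds the payoff matrix through a sequence of linear feasibility problems and then perturbs it. We prove the same separation with an explicit integer matrix. Every strategy after the first is a best response to some mixture of the first two, and the adversary only ranks strategies in the order in which the solver finds them. The argument consists of three elementary lemmas, and it also yields an explicit value for the constant in the iteration bound.

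## 1. Introduction

Double oracle (McMahan et al., 2003) and PSRO (Lanctot et al., 2017) look for a Nash equilibrium (NE) inside a small set of strategies. A meta-strategy solver (MSS) proposes a mixture over the set, and a best response (BR) to that mixture is added. It is natural to ask how much the choice of mixture matters.

The main theoretical result of Zhang et al. (2026) answers this with a separation. Every MSS that reads only the restricted payoff matrix has a worst-case game (their Theorem 3.2). The game can be chosen so that another MSS is fast (Theorem 3.3), and so that their framework is fast in expectation (Theorem 4.3).

The lower bound alone already has a short proof, because the bigger-number game is slow for every MSS (Zhang & Sandholm, 2024; Li & Huang, 2026). For the same reason, that game cannot separate two solvers. The difficulty is to build a shortcut that an arbitrary given solver never takes. Zhang et al. protect one shortcut mixture while appending strategies one at a time. This takes repeated feasibility arguments, an invariant with three cases, a perturbation to enlarge the support, and a nondegeneracy condition.

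We give every strategy its own shortcut in advance. The equilibrium is then placed on whichever strategies the solver leaves for last. This paper contributes the following.

- One construction proves Theorems 3.2, 3.3 and 4.3 of Zhang et al. for all game sizes and all odd support sizes. It needs no feasibility systems, margins, perturbations or genericity.
- The same construction lowers the shortcut bound from $S+2$ to $S+1$ iterations, where $S$ is the support size. It also shows that their game-dependent constant can be taken to be $S/N$ in a game with $N$ strategies.

## 2. Preliminaries

### 2.1. Games and Population Exploitability

A symmetric zero-sum game on $\Pi=\{0,\dots,N-1\}$ is a skew-symmetric matrix $U$, extended bilinearly to mixtures. The initial strategy $\pi_0$ is labelled $0$, and $\delta_i$ is the point mass at $i$. For a mixture $x$ and a nonempty population $P\subseteq\Pi$, put

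$$
\epsilon(x)=\max_{i\in\Pi}U(i,x),\qquad \mathcal{PE}(P)=\min_{x\in\Delta(P)}\epsilon(x).
$$

Since $U(x,x)=0$, we have $\epsilon(x)\ge0$, with equality exactly when $(x,x)$ is a NE. A profile $(x,y)$ has exploitability $(\epsilon(x)+\epsilon(y))/2$, so $\mathcal{PE}$ is the usual population exploitability. It cannot increase when $P$ grows. A procedure *reaches a NE* when $\mathcal{PE}(P)=0$.

A *restricted-game NE* is a mixture $x\in\Delta(P)$ with $U(i,x)\le0$ for all $i\in P$. If $\mathcal{PE}(P)>0$, a BR to $x$ earns a positive payoff. Hence

$$
\mathcal{PE}(P)>0\ \Longrightarrow\ \text{every BR to a restricted-game NE lies outside }P. \tag{1}
$$

### 2.2. Restricted-Game-Based PSRO

A *restricted-game-based MSS* (RGB-MSS) $\mathcal M$ is an arbitrary family of maps $f_d:\mathbb R^{d\times d}\to\Delta^{d-1}$, one for each $d\ge1$. The procedure $\mathcal D(\mathcal M,G,\pi_0)$ starts from $\pi_0$. Each iteration applies $\mathcal M$ to the payoff matrix of the current population and appends an exact BR to the resulting mixture. Repeated strategies may be kept or discarded.

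To make this a single procedure, fix any deterministic rule that chooses from the set of BRs, possibly using the history. Our upper bounds hold for arbitrary tie-breaking, and Remark B.1 shows that the lower bound does not rely on ties.

### 2.3. Exploration and Selection

The framework of Zhang et al. maintains a set $P$, initially $\{\pi_0\}$. With an exact oracle and pool size $K$, a round has three steps.

1. Take a restricted-game NE and $K-1$ independent uniform samples from $\Delta(P)$. Compute a BR to each; these are the *candidates*.
2. Add a candidate $b$ that minimizes $\mathcal{PE}(P\cup\{b\})$.
3. Add a BR to a least exploitable mixture on the enlarged population.

As in their analysis, $T^\star$ counts the new strategies added until a NE is reached. Each round contributes at most two.

## 3. Revisiting the Separation

The following statement contains Theorems 3.2, 3.3 and 4.3 of Zhang et al.

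**Theorem 3.1.** *Let $1\le S\le N$ with $S$ odd, let $\mathcal M$ be an RGB-MSS, and let $\pi_0$ be the initial strategy. There are an $N\times N$ symmetric zero-sum game $G$, having a NE $(\sigma^\star,\sigma^\star)$ with $|\operatorname{supp}\sigma^\star|=S$, and a constant $c=c(G)\in(0,1]$ with the following properties.*

*(i) The procedure $\mathcal D(\mathcal M,G,\pi_0)$ either never reaches a NE, or reaches one only when all $N$ strategies are present, which takes at least $N-1$ iterations.*

*(ii) For some MSS $\mathcal M'$, the procedure $\mathcal D(\mathcal M',G,\pi_0)$ reaches a NE within $\min\{S+1,N-1\}$ iterations.*

*(iii) For every $K\ge1$, the exploration–selection framework reaches a NE almost surely, and*

$$
\mathbb E[T^\star]\le\min\left\{2+\frac{2S}{1-(1-c)^{K-1}},\ N-1\right\}.
$$

*For $K=1$, the first term is read as $+\infty$.*

Section 4 describes the game, and Appendix A contains the complete proof.

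## 4. Methods

### 4.1. The Game

A *ranking* is a list $L$ of $N-S$ distinct strategies that begins $0,1$, as far as its length allows. Let $E=\Pi\setminus L$. Write its elements in increasing order as $e_0,\dots,e_{S-1}$, with indices modulo $S$. Define

$$
w(i,0)=N^2-i^2,\qquad w(i,1)=(N-1)^2-(N-i)^2,\qquad w(i,j)=2\quad(j\ge2).
$$

The game $G_L$ is given by two rules, and all other entries are zero.

- **Later beats earlier.** If $j\in L$, and $i$ either follows $j$ in $L$ or lies in $E$, then $U(i,j)=-U(j,i)=w(i,j)$.
- **The last $S$ strategies form a cycle.** If $S\ge3$, then $U(e_{k+1},e_k)=-U(e_k,e_{k+1})=1$ for every $k$.

Every weight used in the first rule is at least $2$, since it is either $2$ or a positive difference of two positive squares.

For example, take $N=6$, $S=3$ and $L=(0,1,5)$. With rows and columns in the order $0,1,5,2,3,4$,

$$
U=\left(\begin{array}{rrr|rrr}
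0&-35&-11&-32&-27&-20\\
35&0&-24&-9&-16&-21\\
11&24&0&-2&-2&-2\\ \hline
32&9&2&0&-1&1\\
27&16&2&1&0&-1\\
20&21&2&-1&1&0
\end{array}\right).
$$

### 4.2. Three Properties

The first two columns provide the shortcuts. For $t\in[0,1]$, write $q_t=(1-t)\delta_0+t\delta_1$.

**Lemma 4.1 (Shortcuts).** *If $N-S\ge2$, the BRs to $q_t$ in any $G_L$ are the elements of $\{1,\dots,N-1\}$ nearest to $Nt$.*

The cycle makes every missing member of $E$ useful.

**Lemma 4.2 (Improvement).** *In any $G_L$, the uniform mixture on $E$ is an equilibrium strategy. For every nonempty $P\subseteq\Pi$ and every $e\in E\setminus P$,*

$$
\mathcal{PE}\bigl((P\cap E)\cup\{e\}\bigr)<\mathcal{PE}(P).
$$

*Consequently, $\mathcal{PE}(P)=0$ if and only if $E\subseteq P$.*

Only the choice of ranking depends on the solver.

**Lemma 4.3 (Ranking by discovery).** *For every RGB-MSS $\mathcal M$ there is a ranking $L$ such that, in $\mathcal D(\mathcal M,G_L,\pi_0)$, no member of $E$ appears until all members of $L$ have appeared.*

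### 4.3. An Explicit Constant

The following refinement is not needed for Theorem 3.1. We prove it in Appendix B.

**Proposition 4.4.** *In every $G_L$, the framework with $K\ge2$ satisfies*

$$
\mathbb E[T^\star]\le 2S+\frac{2}{1-(1-S/N)^{K-1}}.
$$

*In particular, Theorem 3.1 holds with $c=S/N$.*

## 5. Related Work

**The original separation.** The theorem and the framework are due to Zhang et al. (2026), whose proofs are in their Appendices A.1, A.2 and A.5. We keep three of their ideas: exposing the equilibrium strategies from a small initial core, letting a block with small internal payoffs beat all other strategies, and counting the rounds in which a sample hits an open BR region. What we add is to expose all strategies at once and choose the block last. Lemma 4.2 then replaces their three lemmas on population exploitability and their nondegeneracy condition.

**Lower bounds for double oracle.** The rule that later strategies beat earlier ones follows the bigger-number game of Zhang and Sandholm (2024). Li and Huang (2026, Proposition 3.9) show that this game is slow for every meta-solver. That gives the bare lower bound with a pure equilibrium, and we claim no simplification of that special case. Parts (ii) and (iii) fail on that game for large $N$ and $K$. Dziwoki and Horčík (2025) obtain fast convergence on it by perturbing the oracle, whereas the oracle here is exact.

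**Classical ingredients.** Fixing an input only as an algorithm inspects it is the standard adversary method; see Hadiji et al. (2023) for its use in matrix games. The first two columns of $w$ are a shifted and scaled quadratic scoring rule (Brier, 1950). The odd cycle is a familiar extension of rock–paper–scissors.

## 6. Conclusions and Discussions

The separation comes from a search problem: the solver can request any strategy, but the payoffs it sees do not identify the equilibrium support. The proof of Lemma 4.3 allows the solver to read the entire columns indexed by its population. Theorem 3.1 therefore also holds for deterministic semi-restricted solvers, including the exact form of Anytime PSRO (McAleer et al., 2022). Like the original result, it concerns specially built games and counts population additions rather than oracle calls.

## A. Theoretical Analysis

### A.1. Proof of Lemma 4.1

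Strategy $0$ earns at most zero against $q_t$, while strategy $2$ earns a positive amount. So $0$ is not a BR. For $i\ge1$, using $w(1,1)=0$,

$$
U(i,q_t)=(1-t)\,w(i,0)+t\,w(i,1)=C_t-(i-Nt)^2,
$$

where $C_t$ does not depend on $i$. ∎

### A.2. Proof of Lemma 4.2

Against $y\in\Delta(E)$, every strategy in $L$ earns a negative payoff. Strategy $e_k$ earns $y(e_{k-1})-y(e_{k+1})$, and these $S$ differences sum to zero. Hence

$$
\epsilon(y)=\max_{i\in E}U(i,y)=\max_k\,\bigl[y(e_{k-1})-y(e_{k+1})\bigr]. \tag{2}
$$

This vanishes exactly when all the differences vanish. Since $S$ is odd, that happens exactly when $y$ is uniform on $E$.

Now let $x\in\Delta(P)$ attain $v=\mathcal{PE}(P)$. We find a mixture $y$ on $(P\cap E)\cup\{e\}$ with $\epsilon(y)<v$.

*If $x$ has mass on $L$,* move all of that mass to $e$ to obtain $y$. Each $i\in E$ earns at least $2$ against members of $L$ and at most $1$ against $e$. Thus $U(i,y)<U(i,x)\le v$, and (2) gives $\epsilon(y)<v$.

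*Otherwise* $x\in\Delta(E)$ and $x(e)=0$, so $x$ is not uniform and $v>0$. Put $z=x+v\delta_e$. Among the differences $z(e_{k-1})-z(e_{k+1})$, the one with $e_{k-1}=e$ is at most $z(e)=v$. The others are no larger than they were for $x$. So $y=z/(1+v)$ has $\epsilon(y)\le v/(1+v)<v$.

Finally, if $E\subseteq P$, the uniform mixture gives $\mathcal{PE}(P)=0$. If not, the strict inequality just proved gives $\mathcal{PE}(P)>0$. ∎

### A.3. Proof of Lemma 4.3

If $N-S\le1$, then $L\subseteq\{0\}$ is present from the start. Otherwise, by Lemma 4.1, the first iteration adds strategy $1$ for every ranking. We extend the prefix $(0,1)$ one entry at a time.

The column of $U$ indexed by $j\in L$ depends only on the part of $L$ up to $j$. An iteration uses only the columns indexed by the current population, both to compute the mixture and to compute its BR. A prefix therefore determines the run up to and including the first response outside that prefix, however the ranking is completed.

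If there is such a response, append it to the prefix, and repeat until the length is $N-S$. Then $L$ consists of the first $N-S$ distinct strategies of the run. If at some stage there is no such response, complete $L$ arbitrarily. The run then never leaves the prefix, so no member of $E$ appears. ∎

### A.4. Proof of Theorem 3.1

Take $G=G_L$ with $L$ from Lemma 4.3, and let $\sigma^\star$ be uniform on $E$.

**Step 1: The given solver is slow.** By Lemma 4.2, reaching a NE requires all of $E$. By Lemma 4.3, all of $L$ is present by then. This proves (i).

**Step 2: Another solver is fast.** Suppose $N-S\ge2$. The first iteration adds strategy $1$. Let $\mathcal M'$ then output $q_{e/N}$ for each $e\in E$ in turn. By Lemma 4.1 the unique BR is $e$, so $E$ is present after $S+1\le N-1$ iterations.

If $N-S\le1$, let $\mathcal M'$ output a restricted-game NE. By (1), it finishes within $N-1\le S$ iterations. This proves (ii).

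**Step 3: Selection prefers $E$.** Call a round *successful* if some candidate $e$ lies in $E\setminus P$. For any candidate $b\notin E\setminus P$, Lemma 4.2 applied to $P\cup\{b\}$ gives

$$
\mathcal{PE}(P\cup\{e\})\le\mathcal{PE}\bigl((P\cap E)\cup\{e\}\bigr)<\mathcal{PE}(P\cup\{b\}).
$$

So a successful round adds a new member of $E$, and at most $S$ successful rounds are needed.

**Step 4: Counting rounds.** We always have $T^\star\le N-1$, because only $N-1$ strategies can be new. If $K=1$, the framework terminates by (1). If $N-S\le1$, then (1) makes every round successful until a NE is reached, so $T^\star\le2S$ and we may take $c=1$.

Now let $K\ge2$ and $N-S\ge2$. After the first round, $P\supseteq\{0,1\}$. For any such $P$ and any $e\in E$, the mixtures with unique BR $e$ form a relatively open subset of $\Delta(P)$. This subset contains $q_{e/N}$, so it has positive uniform probability. Let $c>0$ be the least of these finitely many probabilities.

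Until a NE is reached, each later round succeeds with conditional probability at least $p=1-(1-c)^{K-1}$. The expected number of rounds is therefore at most $1+S/p$. Hence the framework terminates almost surely and $\mathbb E[T^\star]\le2+2S/p$. This proves (iii). ∎

## B. Additional Results

**Proof of Proposition 4.4.** Steps 3 and 4 apply to every ranking, and they give $T^\star\le2S$ when $N-S\le1$. So assume $N-S\ge2$, and consider a round after the first.

Suppose $P\subseteq L$. For uniform $x\in\Delta(P)$, the ratio $t=x(1)/(x(0)+x(1))$ is uniform on $[0,1]$, as one sees by conditioning on the other coordinates. With probability $S/N$, some $e\in E$ satisfies $|Nt-e|<1/2$. This $e$ is the unique BR to $q_t$. It also attains the largest entry, $2$, in each column $j\in P\setminus\{0,1\}$, so it is the unique BR to $x$. The round thus succeeds with probability at least $p=1-(1-S/N)^{K-1}$.

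Suppose instead that $F=P\cap E$ is nonempty and $F\ne E$. Let $x$ be the restricted-game NE in the pool, and let $z$ be a restricted-game NE on $F$. Then $U(z,j)\ge0$ for $j\in F$ and $U(z,j)\ge2$ for $j\in P\setminus F$. Since $U(z,x)\le0$, the mixture $x$ is supported on $F$. Every BR to $x$ therefore lies in $E$, and it is new by (1). So the round succeeds with certainty.

The expected number of rounds is at most $1+1/p+(S-1)$. Hence $\mathbb E[T^\star]\le2S+2/p\le2+2S/p$. ∎

**Remark B.1 (Ties).** In the construction of Zhang et al., each appended strategy is a unique BR, so a tie only decides which old strategy is repeated. The theorem does not require this, but the same can be arranged while $L$ is being built.

Carry out the proof of Lemma 4.3 one iteration at a time. Whenever some $j\notin P$ is among the BRs, rank it next and increase $w(j,i)$ by a small $\eta>0$ for all $i\in P$. The RGB-MSS has not yet seen these entries, and $j$ becomes the unique BR. By induction, $j$ was not a BR to any of the finitely many earlier mixtures, so their BR sets are unchanged for small $\eta$.

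Small $\eta$ also preserves the unique BRs to $q_0,q_{1/N},\dots,q_{(N-1)/N}$, which is all that Theorem 3.1 uses from Lemma 4.1. Lemma 4.2 uses only that the weights are at least $2$. So Theorem 3.1 holds for the modified game as well.
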